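# A lower bound for interior-point methods that move through arbitrary weighted centers over symmetric cones

Claude

*Autonomous unpublished manuscript*

**Abstract:** A feasible pair $(x,s)$ of a monotone linear complementarity problem over a symmetric cone is a weighted center if $x\circ s$ belongs to the cone. We study methods whose steps stay in the set of weighted centers, with no other restriction on the weights. For each $p<1/4$ we construct a fixed, strictly feasible linear semidefinite program on which every such method needs $\Omega(\varepsilon^{-p})$ straight steps to reduce the gap to $\varepsilon$. The construction extends to rescalings whose condition numbers obey a prescribed bound. With $p<1/(2d+2)$, it also extends to steps along arbitrary curves in affine subspaces of a prescribed dimension $d$. Conversely, for every fixed monotone weighted problem, started at a strictly feasible pair with positive definite product, $O(\varepsilon^{-1/4})$ suitably targeted full Newton steps within this set suffice. Thus the worst-case exponent for straight steps is exactly $1/4$.

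**Keywords:** weighted linear complementarity problem, Euclidean Jordan algebra, target-following method, iteration lower bound

**AMS Subject classification:** 90C51, 90C33, 90C22

## 1. Introduction

The weighted linear complementarity problem (WLCP) of Potra [15] asks for a pair $(x,s)$ in a cone that satisfies linear equations and has a prescribed product $x\circ s=w$. Interior-point methods (IPMs) solve it by moving the weight from $c=x^0\circ s^0$ to $w$. On the nonnegative orthant, Potra [15] and Asadi et al. [4] obtained iteration bounds that are logarithmic in the accuracy $\varepsilon$.

Kheirfam and Aniversario [8] proposed a full Nesterov–Todd (NT) step method over symmetric cones and stated a bound of order

$$\Big(1+\frac{\|w-c\|_F}{\lambda_{\min}(c)}\Big)\log\frac{\lambda_{\min}(c)+\|w-c\|_F}{\varepsilon}.\tag{1.1}$$

Their proof asserts that $x\circ s$ stays close to the moving weight, and in particular stays positive definite. This assertion rests on identifying $x\circ s$ with the product of the NT-scaled variables. For matrices the scaled product is similar to $XS$, while

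$$\|X\circ S\|_F^2=\operatorname{tr}\big((XS)^2\big)+\tfrac14\|XS-SX\|_F^2 .$$

The two products therefore agree only when $X$ and $S$ commute. This raises the question of what bound is possible for a method that does keep $x\circ s$ in the cone.

The feasible pairs with this property, the weighted centers, are the natural domain of such a method. Monteiro and Pang [13] showed that, for strictly feasible monotone semidefinite problems, each positive definite weight has a unique center. Yoshise [18] treated symmetric cones. The Newton direction for $x\circ s=w$ is that of Alizadeh, Haeberly and Overton [1], and it exists at all strictly feasible weighted centers [16]. Methods based on these centers include that of Kojima, Shida and Shindoh [9] and the recent higher-order method of Mohammad-Nezhad, Sampourmahani and Terlaky [11].

Counting the segments of a polygonal curve as a lower bound for IPMs follows Allamigeon et al. [2, 3]. Their bounds concern neighborhoods of a central path. A method that chooses its own weights, as in [7, 10], need not stay in such a neighborhood. On the orthant every feasible pair is a weighted center, so a single segment of weighted centers joins the starting point to a solution.

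We show that over symmetric cones even complete freedom in the weights does not give a logarithmic bound. On the instances constructed below, *all* weighted centers near the solution lie in a thin curved region. For any given $p<1/4$, one fixed instance requires $\Omega(\varepsilon^{-p})$ segments (Theorem 1). The weights may be singular, arbitrarily large, and chosen with full knowledge of the solution. We know of no earlier lower bound for the whole set of weighted centers, and Example 1 shows that a bound for a neighborhood of the central path does not imply one. We also prove that the exponent $1/4$ suffices for every monotone WLCP with a strictly feasible start and $c\succ0$ (Theorem 2).

The lower bound concerns feasible methods that keep the product in the cone, possibly after a rescaling of bounded condition number. It does not cover methods monitored in scale-invariant neighborhoods [12, 14]. For $w=0$ those methods reduce the gap in logarithmically many steps, so on our instances their steps must leave the set of weighted centers.

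Sect. 2 describes the class of methods. Sect. 3 constructs and analyzes the instances. The lower and upper bounds are proved in Sect. 4, and Sect. 5 contains final remarks.

## 2. WLCP and its weighted centers

Let $(\mathcal J,\circ)$ be a Euclidean Jordan algebra of rank $r$, with identity $e$ and cone of squares $\mathcal K$; see [5]. We write $\langle a,b\rangle=\operatorname{tr}(a\circ b)$, $\|a\|=\langle a,a\rangle^{1/2}$, $L(a)b=a\circ b$ and $P(a)=2L(a)^2-L(a^2)$. The relations $a\succeq0$ and $a\succ0$ mean $a\in\mathcal K$ and $a\in\operatorname{int}\mathcal K$. In the algebra $\mathbb S^n$ of symmetric matrices, $X\circ S=(XS+SX)/2$ and $P(X)S=XSX$.

Given linear maps $A,B$ on $\mathcal J$, an element $q\in\mathcal J$ and a weight $w\succeq0$, the WLCP is

$$Ax+Bs=q,\qquad x\circ s=w,\qquad x,s\succeq0.$$

We assume that it is monotone, that is, $A\Delta x+B\Delta s=0$ implies $\langle\Delta x,\Delta s\rangle\ge0$. Let $\mathcal F$ be the set of pairs $x,s\succeq0$ with $Ax+Bs=q$, and let $\mathcal F^0$ be the subset with $x,s\succ0$. The *gap* of a pair is $\mu=\langle x,s\rangle$.

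For a scaling element $z\succ0$ define the bilinear map $H_z(x,s)=P(z)x\circ P(z)^{-1}s$. For $\Gamma\ge1$ put

$$\mathcal U_\Gamma=\{(x,s)\in\mathcal F:\ H_z(x,s)\succeq0\text{ for some }z\succ0\text{ with }\lambda_{\max}(z)\le\Gamma\lambda_{\min}(z)\}.$$

In particular, $\mathcal U_1=\{(x,s)\in\mathcal F:x\circ s\succeq0\}$ is the set of weighted centers.

A *$d$-arc* is a continuous curve contained in an affine subspace of $\mathcal J\times\mathcal J$ of dimension at most $d$. Segments are $1$-arcs. Polynomial curves of degree $d$ and continuous searches in the span of $d$ directions are $d$-arcs.

The following scheme is the main source of curves in $\mathcal U_\Gamma$.

> **Scheme: target following with scaling bound $\Gamma$**
>
> **Input:** $(x,s)\in\mathcal F^0$ and $\varepsilon>0$.
>
> **While** $\|x\circ s-w\|>\varepsilon$:
>
> 1. Choose any $z\succ0$ with $\lambda_{\max}(z)\le\Gamma\lambda_{\min}(z)$ and any target $\hat w\succeq0$.
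> 2. Solve $A\Delta x+B\Delta s=0$ and $H_z(\Delta x,s)+H_z(x,\Delta s)=\hat w-H_z(x,s)$.
> 3. Move to $(x^+,s^+)=(x+\Delta x,s+\Delta s)$.
>
> **Requirement:** $(x^+,s^+)\in\mathcal F$, $H_z(x,s)\succeq0$ and $H_z(x^+,s^+)\succeq0$.

Damped steps are included, because a step of length $\alpha\in(0,1]$ is the full step for the target $(1-\alpha)H_z(x,s)+\alpha\hat w$. The scheme restricts only the iterates. As in [2], the restriction passes to the segments between them.

**Lemma 1.** *The segment between consecutive iterates of the scheme lies in $\mathcal U_\Gamma$.*

*Proof.* The set $\mathcal F$ is convex. Since $H_z(x^+,s^+)=\hat w+H_z(\Delta x,\Delta s)$, for $\alpha\in[0,1]$ we have

$$H_z(x+\alpha\Delta x,s+\alpha\Delta s)=(1-\alpha)H_z(x,s)+\alpha(1-\alpha)\hat w+\alpha^2H_z(x^+,s^+)\succeq0.\qquad\square$$

The next example shows how much a free choice of weights can help.

**Example 1.** In $\mathbb S^2$ consider the affine space of pairs

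$$X=\begin{pmatrix}1&a\\a&2b\end{pmatrix},\quad S=\begin{pmatrix}\mu&-b\\-b&a\end{pmatrix},\qquad\text{for which}\quad XS=\begin{pmatrix}\mu-ab&a^2-b\\a\mu-2b^2&ab\end{pmatrix}.$$

It is monotone, the gap is $\mu$, and $XS=I$ at $(a,b,\mu)=(1,1,2)$.

Fix $\gamma\in(0,\frac12)$. A feasible pair in the wide neighborhood $X\circ S\succeq\gamma\mu I$ satisfies

$$\gamma\mu\le ab\le\mu,\qquad |a^2-b+a\mu-2b^2|\le\mu,\qquad a^2\le2b,\qquad b^2\le a\mu .$$

Hence $a^3\le2\mu$ and $|a^2-b|\le(1+3a)ab/\gamma$. For small $\mu>0$ it follows that $b=a^2+O(a^3)$ and that $\mu$ has order $a^3$. On a segment in the neighborhood with $a\le2a_0$, the second difference of $a^2-b$ gives $(\Delta a)^2=O(a_0^3)$. Crossing $a_0\le a\le2a_0$, with $a_0=(2\varepsilon)^{1/3}$, therefore takes $\Omega(\varepsilon^{-1/6})$ segments.

In contrast, the two segments $(1,1,2)\to(0,0,1)\to(0,0,0)$ lie in $\mathcal U_1$ and end at gap zero. Indeed, $X\circ S$ is diagonal and nonnegative on both. Our construction has to exclude every shortcut of this kind.

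## 3. Construction and analysis of the instances

We use membership in $\mathcal U_\Gamma$ only through the following inequality.

**Lemma 2.** *Let $X=\begin{pmatrix}x_1&x_2\\x_2&x_3\end{pmatrix}\succeq0$ and $S=\begin{pmatrix}s_1&-s_2\\-s_2&s_3\end{pmatrix}\succeq0$. If $H_Z(X,S)\succeq0$ for some $Z\succ0$ of condition number at most $\Gamma$, then*

$$|x_2s_3-x_1s_2|\le3\Gamma(x_1s_1+x_3s_3).$$

*Proof.* The matrix $T=ZXSZ^{-1}$ has real eigenvalues, and its symmetric part is $H=H_Z(X,S)\succeq0$. Thus

$$\|T\|_F^2=2\|H\|_F^2-\operatorname{tr}(T^2)\le2(\operatorname{tr}H)^2=2\langle X,S\rangle^2 .$$

Consequently $|x_2s_3-x_1s_2|=|(XS)_{12}|\le\Gamma\|T\|_F\le\sqrt2\,\Gamma\langle X,S\rangle$. Finally, $2|x_2s_2|\le2\sqrt{x_1s_1x_3s_3}$ gives $\langle X,S\rangle\le2(x_1s_1+x_3s_3)$. $\square$

The hypothesis is symmetric in $X$ and $S$, since $H_Z(X,S)=H_{Z^{-1}}(S,X)$.

Fix positive integers $\Gamma,d,\ell$ with $2^\ell>d+2$, and set

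$$m=2^\ell,\qquad k=2\ell,\qquad\beta=3\Gamma+1 .$$

Note that $2^k=m^2$. For $j=1,\dots,k$ define

$$U_j=\begin{pmatrix}1+2\beta u_{j-1}&u_{j-1}\\u_{j-1}&u_j\end{pmatrix},\qquad V_j=\begin{pmatrix}f_j&-y_j\\-y_j&\sigma_j\end{pmatrix},\qquad y_j=\beta f_j+\frac{\sigma_{j-1}+\pi_j}{2}.$$

Define $U_j',V_j'$ by the same formulas in primed variables. The blocks $U_j$ form a repeated-squaring chain, a familiar device in examples for semidefinite error bounds (see Sturm [17]). The terms containing $\beta$ are added in order to control all weights at once.

For $i=0,\dots,d+1$ define

$$X_i=\begin{pmatrix}1+u_0+iu_\ell&u_k\\u_k&\xi_i\end{pmatrix},\qquad S_i=\begin{pmatrix}\zeta_i&-g_i\\-g_i&1+u_0'\end{pmatrix}.$$

The blocks are linked by

$$\sigma_0=\sum_i\zeta_i,\quad\ \sigma_k=2\sum_ig_i-u_k',\quad\ \pi_{\ell+1}=\sum_ii\zeta_i,\quad\ \sigma_0'=\sum_i\xi_i,\quad\ \sigma_k'=u_k.\tag{3.1}$$

All other $\pi_j$, and all $\pi_j'$, are zero.

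The instance $\mathcal I(\Gamma,d,\ell)$ lives in $\mathcal J=(\mathbb S^2)^{2k+d+2}$, which has rank $r=8\ell+2d+4$. Its affine space consists of the pairs

$$x=(U_1,\dots,U_k,\ V_1',\dots,V_k',\ X_0,\dots,X_{d+1}),$$
$$s=(V_1,\dots,V_k,\ U_1',\dots,U_k',\ S_0,\dots,S_{d+1}).$$

The free variables of $x$ are $u_0,\dots,u_k$, $\sigma_1',\dots,\sigma_{k-1}'$, the $f_j'$ and the $\xi_i$. The free variables of $s$ are $u_0',\dots,u_k'$, $\sigma_1,\dots,\sigma_{k-1}$, the $f_j$, the $\zeta_i$ and the $g_i$. Let $\chi$ be the vector of all free variables.

**Lemma 3.** *The instance has the following properties.*

*(i) It is the primal-dual feasibility system of a linear semidefinite program with rational data. In particular it is monotone. Its gap is*

$$\mu=\sigma_0+\sigma_0'+\sum_{j=1}^k(f_j+f_j').\tag{3.2}$$

*(ii) It is strictly feasible.*

*(iii) For each $\delta>0$ there is $\varepsilon_0>0$ such that every feasible pair with $\mu\le\varepsilon_0$ has $\|\chi\|<\delta$.*

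*Proof.* (i) We have $\langle U_j,V_j\rangle=f_j+u_j\sigma_j-u_{j-1}(\sigma_{j-1}+\pi_j)$. Telescoping and (3.1) give

$$\begin{aligned}
\sum_j\langle U_j,V_j\rangle&=\sum_jf_j+u_k\sigma_k-u_0\sigma_0-u_\ell\pi_{\ell+1},\\
\sum_j\langle U_j',V_j'\rangle&=\sum_jf_j'+u_k'u_k-u_0'\sigma_0',\\
\sum_i\langle X_i,S_i\rangle&=(1+u_0)\sigma_0+u_\ell\pi_{\ell+1}+(1+u_0')\sigma_0'-u_k(\sigma_k+u_k').
\end{aligned}$$

Their sum is (3.2). It contains no bilinear term, so the direction spaces of $x$ and of $s$ are orthogonal. Each free variable is, up to sign, a matrix entry. These spaces therefore have dimensions $3k+(d+2)$ and $3k+2(d+2)$, which add up to $\dim\mathcal J$. Hence they are orthogonal complements, as required.

(ii) Let $\Lambda=(\beta+d+1)^2$ and $\eta>0$. Put

$$u_j=u_j'=\eta,\quad\sigma_j=\sigma_j'=\Lambda^{j-k}\eta,\quad f_j=f_j'=\sigma_{j-1},\quad\xi_i=\zeta_i=\frac{\sigma_0}{d+2},\quad g_i=\frac{\eta}{d+2}.$$

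This choice agrees with (3.1), and $U_j,U_j'\succ0$. Since $0<y_j,y_j'\le(\beta+d)\sigma_{j-1}$, also $V_j,V_j'\succ0$. The determinants of $X_i$ and $S_i$ equal $\Lambda^{-k}\eta/(d+2)+O(\eta^2)$. These blocks are therefore positive definite for small $\eta$.

(iii) Suppose that a feasible pair has $\mu=0$. By (3.2), all $\xi_i,\zeta_i,f_j,f_j'$ vanish. Semidefiniteness gives $u_k=0$, $g_i=0$ and $y_j=y_j'=0$. Hence $\sigma_j=\sigma_j'=0$ for $j<k$. Moreover $\sigma_k+u_k'=0$, so $u_k'=0$. The blocks $U_j,U_j'$ now force all $u_j,u_j'$ to vanish, and $\chi=0$.

The feasible vectors $\chi$ form a closed convex set containing $0$, and $\mu$ is linear in $\chi$. By compactness there is $\varepsilon_0>0$ such that $\mu>\varepsilon_0$ at all feasible $\chi$ with $\|\chi\|=\delta$. Scaling towards $0$ extends this inequality to $\|\chi\|\ge\delta$. $\square$

The next lemma is the main step. It shows that, whatever the weight, the ratios of the $g_i$ lie very close to one fixed curve.

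**Lemma 4.** *There are constants $\varepsilon_0>0$ and $C\ge1$, depending only on $\Gamma,d,\ell$, with the following property. If $(x,s)\in\mathcal U_\Gamma$ and $0<\mu\le\varepsilon_0$, then $g_0>0$, $1+u_0>0$, and $\rho=u_\ell/(1+u_0)$ satisfies*

$$\mu/C\le\rho\le C\mu^{1/(2m)},\tag{3.3}$$

$$\Big|\frac{g_i}{g_0}-\frac1{1+i\rho}\Big|\le C\rho^{\,m-1},\qquad i=0,\dots,d+1.\tag{3.4}$$

*Proof.* The constants implied by $\lesssim$, $\gtrsim$ and $O(\cdot)$ depend only on $\Gamma,d,\ell$. Put

$$M=\max\{u_k,|g_0|,\dots,|g_{d+1}|\},\qquad\nu=M^{1/m^2}.$$

By Lemma 3(iii), we may choose $\varepsilon_0$ so that all diagonal entries with constant term $1$ lie in $[\frac12,2]$. We may also make $\nu$ smaller than any prescribed positive constant. In particular, $\nu\le1$.

*The chains.* The numbers $u_k,u_k',\sigma_k,\sigma_k'$ are nonnegative, so by (3.1) each is $O(M)$. From $U_j\succeq0$ we get $u_{j-1}^2\le2u_j$. Downward induction yields

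$$|u_j|\lesssim\nu^{2^j},\qquad\phi_j:=|u_{j-1}|+3\Gamma u_j\lesssim\nu^{2^{j-1}}.\tag{3.5}$$

Lemma 2, applied to $(U_j,V_j)$, gives

$$(1+2\beta u_{j-1})(y_j-3\Gamma f_j)\le\phi_j\sigma_j .$$

Since $\beta=3\Gamma+1$ and $f_j,\sigma_{j-1},\pi_j\ge0$, we have $y_j-3\Gamma f_j\ge(f_j+\sigma_{j-1})/2\ge 0$. Therefore

$$f_j+\sigma_{j-1}\le4\phi_j\sigma_j,\qquad j=1,\dots,k.\tag{3.6}$$

Iterating (3.6), we obtain

$$\sigma_0\lesssim\phi_1\cdots\phi_kM\lesssim\nu^{m^2-1}M,\tag{3.7}$$

where the second inequality uses (3.5) and $1+2+\dots+2^{k-1}=m^2-1$. Inequality (3.6) also gives $f_j\lesssim M$. The same estimates hold for the primed chain. By (3.2) we conclude that $\mu\lesssim M$, and so $M>0$.

*The blocks $(X_i,S_i)$.* We have $0\le\zeta_i\le\sigma_0$ and $0\le\xi_i\le\sigma_0'$. Lemma 2 and (3.7), for both chains, give

$$|u_k(1+u_0')-g_i(1+u_0+iu_\ell)|\le6\Gamma(\zeta_i+\xi_i)\lesssim\nu^{m^2-1}M.$$

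Thus $M\le4u_k+O(\nu^{m^2-1}M)$, and hence $u_k\ge M/5$ for small $\nu$. It follows that

$$g_i=\frac{u_k(1+u_0')}{1+u_0+iu_\ell}\big(1+O(\nu^{m^2-1})\big).$$

In particular,

$$g_0\gtrsim M,\qquad\frac{g_i}{g_0}=\frac1{1+i\rho}+O(\nu^{m^2-1}).\tag{3.8}$$

*The size of $\rho$.* Since $S_0\succeq0$,

$$\mu\ge\sigma_0\ge\zeta_0\ge g_0^2/2\gtrsim M^2=\nu^{2m^2}.\tag{3.9}$$

Together with (3.5), this gives $\rho\lesssim\nu^m\lesssim\mu^{1/(2m)}$.

For the lower bound we return to (3.7) and estimate every factor except $\phi_{\ell+1}$ by (3.5). Using (3.9), we get

$$\nu^{2m^2}\lesssim\sigma_0\lesssim\phi_{\ell+1}\,\nu^{m^2-1-m}\,\nu^{m^2}.$$

Hence $u_\ell+3\Gamma u_{\ell+1}=\phi_{\ell+1}\gtrsim\nu^{m+1}$. But $u_{\ell+1}\lesssim\nu^{2m}$ and $2m>m+1$. For small $\nu$ we therefore have

$$\rho\gtrsim\nu^{m+1}\ge\nu^{m^2}=M\gtrsim\mu .$$

This proves (3.3). Finally, $\nu^{m^2-1}=(\nu^{m+1})^{m-1}\lesssim\rho^{m-1}$, so (3.8) implies (3.4). $\square$

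## 4. Iteration bounds

We begin with the lower bound.

**Theorem 1.** *Consider $\mathcal I(\Gamma,d,\ell)$, let $\mu^0>0$, and put*

$$p=\frac1{2d+2}\Big(1-\frac{d+2}{2^\ell}\Big).$$

*There is $c_0>0$, depending only on $\Gamma,d,\ell,\mu^0$, such that the following holds for all $\varepsilon\in(0,\mu^0)$. If a curve in $\mathcal U_\Gamma$ consists of $N$ consecutive $d$-arcs, starts with gap at least $\mu^0$ and ends with gap at most $\varepsilon$, then*

$$N\ge c_0\,\varepsilon^{-p}.$$

*Proof.* Take $\varepsilon_0\le\mu^0$ and $C$ as in Lemma 4, and put $\rho_0=C\varepsilon^{1/(2m)}$. Since $N\ge1$, it suffices to treat small $\varepsilon$. We assume $\varepsilon<\varepsilon_0$ and $2\rho_0\le\min\{1,\varepsilon_0/C\}$.

Stop the curve when the gap first equals $\varepsilon$. Discard the part before the last moment at which the gap equals $\varepsilon_0$. Lemma 4 applies on all of the remaining part. By (3.3), the continuous function $\rho$ starts at a value at least $2\rho_0$ and ends at a value at most $\rho_0$. Hence, on one of the arcs, $\rho$ takes every value in an interval $I\subseteq[\rho_0,2\rho_0]$ of length $|I|\ge\rho_0/N$.

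The vector $(g_0,\dots,g_{d+1})\in\mathbb R^{d+2}$ depends linearly on $(x,s)$. Along this arc it stays in an affine subspace of dimension at most $d$, and hence in a hyperplane through the origin. So there is a unit vector $a$ with $\sum_ia_ig_i=0$ along the arc. Define the polynomial

$$Q_a(\rho)=\Big(\prod_{j=1}^{d+1}(1+j\rho)\Big)\sum_{i=0}^{d+1}\frac{a_i}{1+i\rho},$$

which has degree at most $d+1$. By (3.4), $|Q_a|\lesssim\rho_0^{m-1}$ on $I$. Lagrange interpolation at $d+2$ equally spaced points of $I\subseteq[0,1]$ shows that every coefficient of $Q_a$ is $O(\rho_0^{m-1}|I|^{-(d+1)})$.

The functions $1/(1+i\rho)$, $0\le i\le d+1$, are linearly independent. The linear map $a\mapsto Q_a$ is therefore injective. Thus the largest absolute value of a coefficient of $Q_a$ is at least a positive constant depending only on $d$. We conclude that

$$(\rho_0/N)^{d+1}\le|I|^{d+1}\lesssim\rho_0^{m-1}.$$

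This gives $N\gtrsim\rho_0^{-(m-d-2)/(d+1)}\gtrsim\varepsilon^{-p}$. $\square$

**Corollary 1.** *Let $p<1/4$ and $\Gamma\ge1$. There are a linear semidefinite program and a starting point with $x^0\circ s^0=e$ for which the following holds as $\varepsilon\to0$. For any weight $w\succeq0$ with $\|w\|\le\varepsilon$, every run of the scheme of Sect. 2 takes $\Omega(\varepsilon^{-p})$ iterations.*

*Proof.* Take $\mathcal I(\lceil\Gamma\rceil,1,\ell)$ with $\ell$ large. By Lemma 3 its ordinary central path exists, and this path supplies the starting point. At termination $\mu\le\sqrt r\,\|x\circ s\|\le2\sqrt r\,\varepsilon$. Now apply Lemma 1 and Theorem 1. $\square$

The corollary covers both $w=0$ and positive definite weights such as $\varepsilon e/\sqrt r$. For these data, (1.1) is $O(\log(1/\varepsilon))$.

**Remark 1.** For $\Gamma=1$, Theorem 1 also holds over the single cone $\mathbb S^r_+$, where the weights need not be block diagonal. Regard $x$ as a block diagonal matrix and leave the off-diagonal blocks of $s$ free. This is again a strictly feasible linear semidefinite program. Deleting the off-diagonal blocks preserves the gap and maps weighted centers to weighted centers and $d$-arcs to $d$-arcs.

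We turn to the upper bound, in an arbitrary Euclidean Jordan algebra. We use the following standard facts [5]. The map $P(a)$ is self-adjoint and preserves $\mathcal K$. For invertible $a$ we have $P(a)a^{-1}=a$ and $P(a^{-1})L(a)=L(a^{-1})$. Inversion reverses the order on $\operatorname{int}\mathcal K$. For $a,b\succeq0$ we have $0\le\langle a,b\rangle\le\operatorname{tr}a\operatorname{tr}b$.

**Lemma 5.** *Let $a,b\in\mathcal J$ and $x,s\succ0$.*

*(i) If $a\succeq0$, then $a\preceq\langle a,x\rangle x^{-1}$.*

*(ii) If $x\circ s\succeq\lambda e$, then $s\succeq\lambda x^{-1}$.*

*(iii) $\|a\circ b\|^2\le\langle a^2,b^2\rangle$.*

*(iv) $2(a\circ b)^2\preceq P(a)b^2+P(b)a^2$.*

*(v) $P(s)P(x)s^{-1}\preceq8P(x\circ s)s^{-1}+2P(x)s$.*

*Proof.* (i) The element $P(x^{1/2})a\succeq0$ has trace $\langle a,x\rangle$, so it is at most $\langle a,x\rangle e$. Apply $P(x^{-1/2})$.

(ii) The map $L(x)^{-1}=\int_0^\infty P(\exp(-\tau x/2))\,d\tau$ preserves $\mathcal K$, and it sends $x\circ s-\lambda e$ to $s-\lambda x^{-1}$.

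(iii) On the Peirce spaces of $a$, the map $L(a^2)-L(a)^2$ has eigenvalues $(\lambda_i(a)-\lambda_j(a))^2/4\ge0$. Evaluate its quadratic form at $b$.

(iv), (v) By the Shirshov–Cohn theorem, the subalgebra generated by $e$ and two elements is isomorphic to a unital Jordan algebra of symmetric matrices; see [6]. The isomorphism preserves order and inverses. For matrices, both claims are cases of

$$(E+F)(E+F)^T\preceq2EE^T+2FF^T .$$

For (iv) take $E=ab$ and $F=ba$. For (v) take $E=2(x\circ s)s^{-1/2}$ and $F=-xs^{1/2}$, so that $E+F=sxs^{-1/2}$. $\square$

The next estimate is an unscaled counterpart of [8, (3.4)]. It does not assume that $x\circ s$ is well conditioned, which is essential when $w$ is singular and nonzero.

**Lemma 6.** *Let $x,s\succ0$ have traces at most $R$, and let $x\circ s\succeq\lambda e$ with $\lambda>0$. Suppose that $s\circ\Delta x+x\circ\Delta s=h$ and $\langle\Delta x,\Delta s\rangle\ge0$. Then*

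$$\|\Delta x\circ\Delta s\|\le9R\,\lambda^{-3/2}\|h\|^2 .$$

*If $h=0$, then $\Delta x=\Delta s=0$.*

*Proof.* Write $\Delta x=x\circ a$, $\Delta s=s\circ b$ and $\omega=x\circ s$. We have

$$2\langle a,h\rangle=2\langle a\circ s,a\circ x\rangle+2\langle\Delta x,\Delta s\rangle\ge\langle P(a)x,s\rangle+\langle a^2,\omega\rangle\ge\langle P(a)x,s\rangle+\lambda\|a\|^2,$$

where the first inequality uses the definition of $P(a)$. The analogous inequality holds for $b$. If $h=0$, these give $a=b=0$. Otherwise, by homogeneity, we may assume $\|h\|=\lambda/2$. Then

$$\|a\|\le1,\quad\|b\|\le1,\quad\langle P(a)x,s\rangle\le\lambda,\quad\langle P(b)s,x\rangle\le\lambda.\tag{4.1}$$

By Lemma 5(iii) and (iv),

$$4\|\Delta x\circ\Delta s\|^2\le\big\langle P(x)a^2+P(a)x^2,\ P(s)b^2+P(b)s^2\big\rangle.\tag{4.2}$$

We estimate the four terms on the right. From (4.1) and Lemma 5(i), (ii),

$$P(b)s^2\preceq R\,P(b)s\preceq R\lambda x^{-1}\preceq Rs .$$

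Therefore

$$\langle P(a)x^2,P(b)s^2\rangle\le R^2\langle P(a)x,s\rangle\le R^2\lambda,\qquad\langle P(x)a^2,P(b)s^2\rangle\le R\lambda\langle a^2,x\rangle\le R^2\lambda .$$

By symmetry, $\langle P(a)x^2,P(s)b^2\rangle\le R^2\lambda$.

For the remaining term put $y=x^{-1}+s^{-1}$, so that $y^{-1}\preceq x$ and $y^{-1}\preceq s$. Since $(x+s)^2=(x-s)^2+4\omega$, we have $x+s\succeq2\sqrt\lambda\,e$. Hence

$$2\sqrt\lambda\,\langle a^2,y^{-1}\rangle\le\langle P(a)y^{-1},x+s\rangle\le\langle P(a)s,x\rangle+\langle P(a)x,s\rangle\le2\lambda .$$

Lemma 5(i) gives $a^2\preceq\sqrt\lambda\,y$, and likewise $b^2\preceq\sqrt\lambda\,y$. Thus

$$\langle P(x)a^2,P(s)b^2\rangle\le\lambda\,\big\langle x+P(x)s^{-1},\ s+P(s)x^{-1}\big\rangle.\tag{4.3}$$

Now $\langle x,s\rangle\le R^2$, $\langle\omega,s^{-1}\rangle=\operatorname{tr}x$ and $\langle\omega,x^{-1}\rangle=\operatorname{tr}s$. Using $x\circ s^{-1}=P(s^{-1})\omega$, we get

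$$\langle P(x)s^{-1},s\rangle=2\langle x\circ s^{-1},\omega\rangle-\|x\|^2\le2\|P(s^{-1/2})\omega\|^2\le2\langle\omega,s^{-1}\rangle^2\le2R^2 .$$

Symmetrically, $\langle x,P(s)x^{-1}\rangle\le2R^2$. By Lemma 5(v),

$$\langle P(x)s^{-1},P(s)x^{-1}\rangle\le8\big\langle P(\omega^{1/2})s^{-1},P(\omega^{1/2})x^{-1}\big\rangle+2\langle x,s\rangle\le10R^2 .$$

So (4.3) is at most $15R^2\lambda$, and (4.2) is at most $18R^2\lambda$. We obtain

$$\|\Delta x\circ\Delta s\|\le\tfrac94R\sqrt\lambda=9R\,\lambda^{-3/2}\|h\|^2.\qquad\square$$

Let $(x^0,s^0)\in\mathcal F^0$ satisfy $c=x^0\circ s^0\succ0$, and assume $w\ne c$. We use the path of weights of [8, 15], with its parameter normalized to $t\in(0,1]$. Put

$$w(t)=(1-t)w+tc,\qquad\gamma=\lambda_{\min}(c),\qquad D=\|w-c\|,$$

$$R=\frac{\operatorname{tr}w+2\operatorname{tr}c}{\min\{\lambda_{\min}(x^0),\lambda_{\min}(s^0)\}},\qquad\theta=\min\Big\{\frac12,\ \frac{\gamma^{5/4}}{8D\sqrt R}\Big\}.$$

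**Theorem 2.** *For every monotone WLCP over a symmetric cone and every such starting point, there is a run of the scheme with $z=e$ and positive definite targets that reaches $\|x\circ s-w\|\le\varepsilon$ in at most*

$$\Big\lceil\frac4\theta\Big(\frac D\varepsilon\Big)^{1/4}\Big\rceil$$

*iterations. Every point of every step is strictly feasible and satisfies $\|x\circ s-w(t)\|\le\gamma t/4$ for some $t\in(0,1]$.*

*Proof.* We first recall why the path exists. Let $(x,s)\in\mathcal F^0$ satisfy $x\circ s=w(t)$. Monotonicity gives

$$\langle x,s^0\rangle+\langle x^0,s\rangle\le\operatorname{tr}w(t)+\operatorname{tr}c ,$$

so $x$ and $s$ have traces at most $R$. Since $w(t)\succeq\gamma te$, Lemma 5(ii) gives $x,s\succeq(\gamma t/R)e$. These solutions therefore stay in a compact subset of $\mathcal F^0$ while $t$ stays away from $0$. By Lemma 6, the Jacobian of $(x,s)\mapsto(Ax+Bs,x\circ s)$ is nonsingular at each of them. The implicit function theorem thus continues $(x^0,s^0)$ to a continuous path $(x(t),s(t))\in\mathcal F^0$, $0<t\le1$, with $x(t)\circ s(t)=w(t)$.

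Fix $t$, and let $t-\theta t^{5/4}\le t'\le t$, so that $t'\ge t/2$. Put

$$\Delta x=x(t')-x(t),\qquad\Delta s=s(t')-s(t),\qquad E=\Delta x\circ\Delta s .$$

With $t_\alpha=(1-\alpha)t+\alpha t'$, the chord satisfies

$$(x(t)+\alpha\Delta x)\circ(s(t)+\alpha\Delta s)=w(t_\alpha)-\alpha(1-\alpha)E.\tag{4.4}$$

Its midpoint $(\bar x,\bar s)$ satisfies

$$\bar s\circ\Delta x+\bar x\circ\Delta s=(t-t')(w-c).$$

Suppose that $\|E\|\le\gamma t/2$. Then (4.4) gives $\bar x\circ\bar s\succeq(\gamma t/2)e$. Lemma 6, applied at the midpoint, yields

$$\|E\|\le9R\,(\gamma t/2)^{-3/2}D^2\theta^2t^{5/2}\le\tfrac{26}{64}\gamma t .$$

Thus $\|E\|$ never equals $\gamma t/2$. It is continuous in $t'$ and vanishes at $t'=t$, so $\|E\|<\gamma t/2$ on the whole range of $t'$.

By (4.4), the product along the chord is within $\gamma t/8\le\gamma t_\alpha/4$ of $w(t_\alpha)$. Moreover, the chord is the full Newton step from $(x(t),s(t))$ for the target $\hat w=w(t')-E\succ0$.

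Finally, take $t_0=1$ and $t_{n+1}=t_n-\theta t_n^{5/4}$. Then

$$t_{n+1}^{-1/4}=t_n^{-1/4}\big(1-\theta t_n^{1/4}\big)^{-1/4}\ge t_n^{-1/4}+\theta/4 .$$

Hence $\|w(t_n)-w\|=Dt_n\le\varepsilon$ as soon as $n\ge(4/\theta)(D/\varepsilon)^{1/4}$. $\square$

The targets in Theorem 2 are defined through exact points of the path. The theorem shows that the lower bound cannot be raised, and it is not offered as a practical algorithm. Combining it with Lemma 1 and Theorem 1 gives the exact exponent.

**Corollary 2.** *Fix $\Gamma\ge1$. For a monotone WLCP over a symmetric cone and a strictly feasible start with $x^0\circ s^0\succ0$, let $N(\varepsilon)$ be the least number of consecutive segments in $\mathcal U_\Gamma$ needed to reach $\|x\circ s-w\|\le\varepsilon$. The smallest $p$ such that $N(\varepsilon)=O(\varepsilon^{-p})$ for every such problem and start is $p=1/4$.*

## 5. Concluding remarks

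On the orthant, keeping $x\circ s$ in the cone costs nothing. On a product of sufficiently many $2\times2$ semidefinite cones, equivalently of three-dimensional second-order cones, it can cost nearly $\varepsilon^{-1/4}$ straight steps on a single instance. No path of weights avoids this cost, and neither does rescaling with a condition number bounded in advance. A feasible straight-step method that attains a bound like (1.1) on all symmetric cones must therefore pass through pairs whose Jordan product is indefinite.

Larger search spaces do not restore a logarithmic bound either. Taking the least $\ell$ with $2^\ell\ge2d+4$ gives instances of rank $2d+O(\log d)$ that need $\Omega(\varepsilon^{-1/(4d+4)})$ $d$-arcs. We have proved sharpness of the exponent only for $d=1$, and only as a supremum over all ranks. The exact exponent for a given cone is not determined here.

## References

[1] F. Alizadeh, J.-P.A. Haeberly, and M.L. Overton, *Primal-dual interior-point methods for semidefinite programming: convergence rates, stability and numerical results*, SIAM J. Optim. **8** (1998), 746–768.

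[2] X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig, *Log-barrier interior point methods are not strongly polynomial*, SIAM J. Appl. Algebra Geom. **2** (2018), 140–178.

[3] X. Allamigeon, S. Gaubert, and N. Vandame, *No self-concordant barrier interior point method is strongly polynomial*, arXiv:2201.02186, 2022.

[4] S. Asadi, Z. Darvay, G. Lesaja, N. Mahdavi-Amiri, and F. Potra, *A full-Newton step interior-point method for monotone weighted linear complementarity problems*, J. Optim. Theory Appl. **186** (2020), 864–878.

[5] J. Faraut and A. Korányi, *Analysis on Symmetric Cones*, Oxford University Press, New York, 1994.

[6] H. Hanche-Olsen and E. Størmer, *Jordan Operator Algebras*, Pitman, Boston, 1984.

[7] B. Jansen, C. Roos, T. Terlaky, and J.-Ph. Vial, *Primal-dual target-following algorithms for linear programming*, Ann. Oper. Res. **62** (1996), 197–231.

[8] B. Kheirfam and I.S. Aniversario, *A full-NT step interior-point method for weighted linear complementarity problem over symmetric cones*, Commun. Comb. Optim., published online 20 June 2025.

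[9] M. Kojima, M. Shida, and S. Shindoh, *A predictor-corrector interior-point algorithm for the semidefinite linear complementarity problem using the Alizadeh–Haeberly–Overton search direction*, SIAM J. Optim. **9** (1999), 444–465.

[10] Y.T. Lee and A. Sidford, *Solving linear programs with sqrt(rank) linear system solves*, arXiv:1910.08033, 2019.

[11] A. Mohammad-Nezhad, P. Sampourmahani, and T. Terlaky, *Ramification of weighted central paths and super-linear interior-point methods for semi-definite optimization*, arXiv:2611.07080, 2026.

[12] R.D.C. Monteiro, *Polynomial convergence of primal-dual algorithms for semidefinite programming based on the Monteiro and Zhang family of directions*, SIAM J. Optim. **8** (1998), 797–812.

[13] R.D.C. Monteiro and J.-S. Pang, *On two interior-point mappings for nonlinear semidefinite complementarity problems*, Math. Oper. Res. **23** (1998), 39–60.

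[14] Y.E. Nesterov and M.J. Todd, *Primal-dual interior-point methods for self-scaled cones*, SIAM J. Optim. **8** (1998), 324–364.

[15] F.A. Potra, *Weighted complementarity problems—a new paradigm for computing equilibria*, SIAM J. Optim. **22** (2012), 1634–1654.

[16] M. Shida, S. Shindoh, and M. Kojima, *Existence and uniqueness of search directions in interior-point algorithms for the SDP and the monotone SDLCP*, SIAM J. Optim. **8** (1998), 387–396.

[17] J.F. Sturm, *Error bounds for linear matrix inequalities*, SIAM J. Optim. **10** (2000), 1228–1248.

[18] A. Yoshise, *Interior point trajectories and a homogeneous model for nonlinear complementarity problems over symmetric cones*, SIAM J. Optim. **17** (2006), 1129–1153.
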